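\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb{C}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}

\title[Entanglement annihilation and positive Gaussian maps]{Can a Gaussian channel annihilate entanglement without breaking it, and is every positive Gaussian map decomposable?}
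\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One photon of classical Gaussian noise per mode makes every state of a bosonic system separable, because this noise is entanglement breaking. We prove that strictly less noise is enough. For every finite $d$ there is a number $\tau_*(d)<1$ such that adding $\tau_*(d)$ photons of noise to each of $d$ modes turns every state, Gaussian or not and of any energy, into a fully separable state. The same holds for attenuators and amplifiers with a normalized noise parameter $\tau$. The proof gives no numerical value for $\tau_*(d)$. As a consequence, on two or more modes there is an open set of positive trace-preserving Gaussian maps that are not sums of a completely positive and a completely copositive map. On one mode there is no such map. We also prove an opposite statement at lower noise. If $0<\tau<1/\sqrt2$, then one use of a one-mode channel, filtered at its input and output, approximates the identity channel of any finite dimension arbitrarily well, with no lower bound on the probability of success.
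\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Attenuation, amplification and thermal noise in optical systems are modelled by Gaussian channels. Devendra, John and Sumesh \cite{DJS25} showed that the usual definitions of these channels agree. In particular, a channel that preserves Gaussian states is described by matrices $X,Y$ with $Y+i(J-X^TJX)\geq0$. In their appendix they point out that complete positivity cannot be weakened to positivity here, because the transpose map also preserves Gaussian states. This raises the question of whether transposition is the only obstruction. Is every positive Gaussian map a channel, or a channel followed by the transpose?

Positivity on Gaussian inputs alone was studied by Giedke and Cirac \cite{GC02} and by De Palma, Mari, Giovannetti and Holevo \cite{DMGH15}. The latter authors remark that positivity on all inputs is hard to express through $X$ and $Y$. Ivan, Sabapathy and Simon \cite{ISS17} proved that one-mode attenuation and amplification maps are either completely positive or not positive, and they left the multimode case open.

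The natural candidates for a counterexample lead to a basic physical question. A channel on several modes is \emph{entanglement annihilating} if all its outputs are separable between the modes \cite{MZ10}. Such a channel followed by a partial transpose is a positive map. The noise of a one-mode attenuator or amplifier is measured by a parameter $\tau\geq0$, defined in \eqref{eq:tau}. For additive classical noise $\tau$ is the number of added photons, and in general the channel is entanglement breaking exactly when $\tau\geq1$. A product of two channels is therefore entanglement annihilating if one factor has $\tau\geq1$. Does any smaller amount of noise suffice?

It was once conjectured that Gaussian states carry the most robust entanglement \cite{AGP10}. This was disproved in \cite{SIS11}. Filippov and Ziman \cite{FZ14} then found non-Gaussian states that stay entangled under two equal channels with $\tau<1/\sqrt2$. Filippov and Termanova \cite{FT23} extended this to all pairs of channels with $\tau_1^2+\tau_2^2<1$. These results exhibit surviving states. In the other direction, as far as we know, no product of one-mode Gaussian channels was known to be entanglement annihilating unless one of its factors is entanglement breaking.

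In finite dimensions such products exist by continuity, since the separable states have interior points. On Fock space the separable states are nowhere dense \cite{CH00}. Moreover, a Gaussian channel that is not entanglement breaking has no entanglement breaking part at all \cite{SvL26}. So it was conceivable that some entanglement survives every $\tau<1$. We prove the following results.
\begin{enumerate}[label=(\Alph*)]
\item For every $d$ there is $\tau_*(d)<1$ such that a product of $d$ one-mode Gaussian channels with $\det X_j>0$ and $\tau_j\geq\tau_*(d)$ maps every state to a fully separable state (Theorem \ref{thm:main}).
\item For $d\geq2$, the positive Gaussian maps on $d$ modes that are neither completely positive nor completely copositive form a set with nonempty interior, and all of them are indecomposable. For $d=1$ there are none (Theorem \ref{thm:positive}).
\item If $0<\tau<1/\sqrt2$, one use of a one-mode channel can be filtered into an arbitrarily good approximation of the identity channel on $\BC^n$, for every $n$ (Theorem \ref{thm:low}). Its product with another channel is then entanglement annihilating only if the other channel is entanglement breaking.
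\end{enumerate}
The constant in (A) comes from a compactness argument and is not explicit. It has to depend on $d$ (Remark \ref{rmk:d}). Statement (C) shows that the region $\tau_1^2+\tau_2^2<1$ of \cite{FT23} is not the whole region where entanglement survives.

Section \ref{sec:prelim} fixes the notation and gives two formulas for one-mode channels. Section \ref{sec:EA} proves (A). Its main technical step is Proposition \ref{prop:descent}, whose scheme is borrowed from the ``improvement of flatness'' method of De Giorgi in the theory of minimal surfaces. Section \ref{sec:pos} deduces (B). Section \ref{sec:low} proves (C) by an independent argument.

\section{Preliminaries}\label{sec:prelim}

We identify the Fock space $\Gamma(\BC^d)$ with the space of entire functions that are square integrable for $\pi^{-d}e^{-|u|^2}du$. The exponential vector $e(\alpha)$ is the function $e^{\alpha^Tu}$, and the polynomials are the vectors with finitely many photons. Inner products are antilinear in the first variable. A positive trace-class operator is \emph{separable} if it lies in the trace-norm closed convex cone generated by products of $d$ one-mode states. We write $\Delta_R$ for the open polydisc of radius $R$ about $0$ in $\BC^d$.

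\subsection{Gaussian Maps}

Let $\widehat\varrho(z)=\tr(\varrho W(z))$, $z\in\BR^{2d}$, be the quantum characteristic function, normalized so that the vacuum has covariance matrix $I$. Let $J$ be the direct sum of $d$ copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. A \emph{positive Gaussian map} is a positive trace-preserving linear map on the trace-class operators that sends Gaussian states to Gaussian states. Up to a displacement, which we omit, it has the form
\begin{equation}\label{eq:XY}
\widehat{\Psi(\varrho)}(z)=e^{-\frac12z^TYz}\,\widehat\varrho(Xz),\qquad X,Y\in M_{2d}(\BR),\quad Y=Y^T;
\end{equation}
see \cite[Theorem III.1 and Remark 1]{DMGH15}. We call $\Psi$ \emph{completely copositive} if it is a completely positive map followed by the transpose in the number basis. We call it \emph{decomposable} if it is the sum of a completely positive and a completely copositive map, which need not be Gaussian. The map \eqref{eq:XY} is completely positive, respectively completely copositive, if and only if
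\begin{equation}\label{eq:CP}
Y+i(J-X^TJX)\geq0,\qquad\text{respectively}\qquad Y+i(J+X^TJX)\geq0 .
\end{equation}

\subsection{One-Mode Channels}

For a one-mode Gaussian channel with $\eta:=\det X>0$, put
\begin{equation}\label{eq:tau}
y:=\sqrt{\det Y},\qquad \tau:=\left(\frac{y^2-(1-\eta)^2}{4\eta}\right)^{1/2}.
\end{equation}
Complete positivity says $y\geq|1-\eta|$, so $\tau$ is real. The channel is entanglement breaking if and only if $y\geq1+\eta$ \cite{Hol08}, that is, $\tau\geq1$. A beam splitter of transmissivity $\eta$ with $\bar n$ thermal photons in the other port has $\tau^2=(1-\eta)^2\bar n(\bar n+1)/\eta$. If $\tau>0$, then Gaussian unitaries at the input and output bring the channel to the \emph{phase-insensitive} form $X=\sqrt\eta I$, $Y=yI$.

For entire $f,g$ of one variable, one of them a polynomial, and for $0<t<1$, define
\[
(f\star g)(x_1,x_2):=\sum_{l\geq0}\frac{f^{(l)}(x_1)g^{(l)}(x_2)}{\tau^l\,l!},\qquad
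K_t(u,u'):=\exp\Big(-\frac{|u-u'|^2}{2t}-\frac{t|u+u'|^2}{2}\Big).
\]

\begin{lemma}\label{lem:formulas}
Let $\Psi$ be phase-insensitive with $\tau=(1-t^2)/(1+t^2)$, where $0<t<1$. There are positive constants $C_1,C_2,a_1,a_2,s_1,s_2$ such that for all polynomials $F,F',G,G'$,
\begin{align}
\ip{G}{\Psi(\kb{F}{F'})G'}
&=C_1\iint F(s_1u)\overline{G(s_2u)}\;\overline{F'(s_1u')}G'(s_2u')\,K_t(u,u')\,du\,du'\label{eq:mehler}\\
&=C_2\,\ip{f'\star g'}{f\star g}_{\Gamma(\BC^2)}.\label{eq:star}
\end{align}
Here $f(x)=F(a_1x)$ and $g(x)=\overline{G(a_2\bar x)}$, and likewise for $f',g'$.
\end{lemma}

\begin{proof}
Put $N=(y+\eta-1)/2$, $a_1^2=(1+N-\eta)/(1+N)$ and $a_2^2=N/(1+N)$. A coherent state of amplitude $\alpha$ is mapped to a thermal state with $N$ photons displaced by $\sqrt\eta\,\alpha$. Since $\tau^2=N(1+N-\eta)/\eta$, this gives
\[
\ip{e(\beta)}{\Psi(\kb{e(\alpha)}{e(\alpha)})e(\beta)}
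=\frac1{1+N}\exp\Big(a_1^2|\alpha|^2+a_2^2|\beta|^2+\frac{2a_1a_2}{\tau}\re\alpha\bar\beta\Big).
\]
For the Gaussian law proportional to $K_t$ we have $\BE\,u\bar u'=(t^{-1}-t)/2=:\ell$ and $\BE|u|^2=\BE|u'|^2=\ell/\tau$. Hence \eqref{eq:mehler} holds for $F=F'=e(\alpha)$ and $G=G'=e(\beta)$, with $s_i=a_i/\sqrt\ell$. So does \eqref{eq:star}, because $e(\alpha)\star e(\beta)=e^{\alpha\beta/\tau}e(\alpha)\otimes e(\beta)$. Now polarize in $\alpha$ and $\beta$, and differentiate at $0$.
\end{proof}

\subsection{Block Positive Kernels}

A \emph{kernel} on $\Delta_R$ is a function $S(v,v')$ on $\Delta_R\times\Delta_R$ that is holomorphic in $v$ and satisfies $S(v',v)=\overline{S(v,v')}$. It is \emph{block positive} if
\[
\iint S(v,v')\,d\pi(v)\,\overline{d\pi(v')}\geq0
\]
for every product $\pi=\pi_1\otimes\dots\otimes\pi_d$ of complex measures with compact support in the disc of radius $R$. Part (ii) of the next lemma is a form of Bernstein's argument on separate analyticity.

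\begin{lemma}\label{lem:kernel}
Let $S$ be a kernel on $\Delta_R$. Suppose that $e^{-q(v)}S(v,v')e^{-\overline{q(v')}}$ is block positive for some holomorphic function $q$. Then:
\begin{enumerate}[label=(\roman*)]
\item $S(v,v)\geq0$, and $\log S(v,v)$ is subharmonic or identically $-\infty$;
\item if $16d\,\ell<R$, then $\sup_{\Delta_\ell\times\Delta_\ell}|S|\leq\sup_{v\in\Delta_{16d\ell}}S(v,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all coordinates except the $j$th at the same values in $v$ and $v'$. What remains of $S$ is a positive semidefinite kernel in one variable. Therefore
\begin{equation}\label{eq:CS}
|S(v,v')|^2\leq S(v,v)S(v',v')\quad\text{if $v$ and $v'$ differ in only one coordinate.}
\end{equation}
For the same reason $s(v):=S(v,v)$ satisfies $s\geq0$, $\partial_j\bar\partial_js\geq0$ and $s\,\partial_j\bar\partial_js\geq|\partial_js|^2$. So $\log(s+\varepsilon)$ is subharmonic, and (i) follows as $\varepsilon\downarrow0$.

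For (ii) put $L=16d\ell$. Write $v=x+ix'$ and $\bar v'=x-ix'$ with $(x,x')\in\BC^{2d}$. Substitute $(x,x')=\frac L4\sin\zeta$ coordinatewise, where $|\im\zeta_i|\leq1$. Then $v,v'\in\Delta_L$, and $S$ becomes a bounded holomorphic function of $\zeta$. By the three lines theorem, the logarithm of its supremum over $\re\zeta$ is a convex function of $\im\zeta$. If $\im\zeta$ has only one nonzero entry, then \eqref{eq:CS} gives $|S|\leq\sup_{\Delta_L}s$. By convexity this bound holds whenever $\sum_i|\im\zeta_i|\leq1$. Points $v,v'\in\Delta_\ell$ have $|\sin\zeta_i|\leq1/(4d)$, so we can take $|\zeta_i|\leq1/(2d)$.
\end{proof}

\section{Entanglement Annihilating Gaussian Channels}\label{sec:EA}

We must show that every entanglement witness has a nonnegative mean in every output state. We write this mean as the integral of a real function $\mu$ on $\BC^{2d}$ against a Gaussian weight, which becomes very wide as $\tau\to1$. The function $\mu$ changes sign. We show that it is nearly nonnegative around any point from which it grows slowly. Such points carry most of its mass.

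\subsection{Phase Space Densities}

For $z=(c,k)\in\BC^d\times\BC^d$ let
\[
\psi_z(u):=\exp\big(-|u-c|^2+2i\im k^Tu\big),\qquad u\in\BC^d .
\]

\begin{defn}
A \emph{triple} $\bt=(q,f,S)$ of radius $R$ consists of a polynomial $q(u)=\frac12u^TAu+b^Tu+q(0)$ with $A=A^T$, a holomorphic function $f$ on $\Delta_R$, and a kernel $S$ on $\Delta_R$. Its \emph{size} is $\|\bt\|:=\max(\sup|f|^2,\sup|S|)$. It is \emph{admissible} if $e^{-q(v)}S(v,v')e^{-\overline{q(v')}}$ is block positive. Its \emph{density} is the real function
\begin{equation}\label{eq:density}
\nu^R_\bt(z):=\iint_{\Delta_R\times\Delta_R}\overline{\psi_z(u)}\,\psi_z(u')\,e^{2i\im(q(u)-q(u'))}f(u)\overline{f(u')}\,S(u',u)\,du\,du'.
\end{equation}
\end{defn}

We allow $R=\infty$ when $f$ and $S$ are polynomials times exponentials. In that case $S(v,v')=\sum_i\lambda_ig_i(v)\overline{g_i(v')}$ is a finite sum with real $\lambda_i$, and
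\begin{equation}\label{eq:sum}
\nu^\infty_\bt(z)=\sum_i\lambda_i\,\big|\ip{\psi_z}{e^{2i\im q}f\,\overline{g_i}}_{L^2(\BC^d)}\big|^2 .
\end{equation}
Let $\CD$ be the set of functions $\mu=\nu^\infty_{(0,F,Z)}$ of the following kind. The function $F$ is $e^{\alpha^Tu}$ times a polynomial, and $Z$ is block positive and equals $e^{\beta^Tv+\overline{\beta^Tv'}}$ times a polynomial kernel.

\begin{lemma}\label{lem:class}
Every $\mu\in\CD$ is $O(e^{C|z|})$ for some $C$. The set $\CD$ is invariant under translations and under multiplication by the exponential of a real affine function. If $\delta>0$ and $t=\delta/(2+\delta)$, then for a constant $C_\delta>0$,
\begin{equation}\label{eq:pairing}
\int\mu(z)e^{-\delta|z|^2}dz=C_\delta\iint F(u)\overline{F(u')}\,Z(u',u)\prod_{j=1}^dK_t(u_j,u_j')\,du\,du'.
\end{equation}
\end{lemma}

\begin{proof}
Put $\widetilde G(x')=\overline{G(\bar x')}$ and $H(x,x')=\exp(\partial_x^T\partial_{x'})F(x)\widetilde G(x')$. Then
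\[
\ip{\psi_z}{F\overline G}=\pi^de^{-|k|^2-2i\im k^Tc}\,H(c+\bar k,\bar c-k).
\]
For exponentials $F,G$ this is a Gaussian integral, and the general case follows by differentiation. With \eqref{eq:sum} it gives the growth bound.

Replace $F(x)$ by $e^{\alpha^Tx}F(x+\alpha')$ and $\widetilde G(x')$ by $e^{\beta^Tx'}\widetilde G(x'+\beta')$. Then $H$ becomes a nonzero constant times $e^{\alpha^Tx+\beta^Tx'}H(x+\alpha'+\beta,x'+\beta'+\alpha)$. These operations preserve block positivity, and they produce every translation and every exponential factor.

Finally, $\int\overline{\psi_z(u)}\psi_z(u')e^{-\delta|z|^2}dz$ is a Gaussian integral. The integral over $k$ gives a multiple of $e^{-|u-u'|^2/\delta}$. The integral over $c$ gives a multiple of $e^{-|u-u'|^2/2-t|u+u'|^2/2}$. Since $1/\delta+1/2=1/(2t)$, we obtain \eqref{eq:pairing}.
\end{proof}

The density of a polynomial triple is concentrated near the plane $k=\nabla q(c)$.

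\begin{lemma}\label{lem:poly}
Let $f$ and $S$ be polynomials. Put $p(u)=|f(u)|^2S(u,u)$ and $\xi=Ac+b-k$. Then
\begin{align}
\nu^\infty_\bt(c,k)&=\omega_A(\xi)\;\BE\big[f(c+\zeta_1)\overline{f(c+\zeta_2)}\,S(c+\zeta_3,c+\zeta_4)\big],\label{eq:rep}\\
\int\nu^\infty_\bt(c,k)\,dk&=\pi^{2d}\int p(c+w)e^{-2|w|^2}dw .\label{eq:marginal}
\end{align}
Here $0<\omega_A(\xi)\leq\pi^{2d}e^{-2|\xi|^2/(1+\|A\|^2)}$, the expectation is over a standard normal vector $\sn\in\BR^{4d}$, and the $\zeta_i\in\BC^d$ are real linear functions of $(\xi,\sn)$ with $|\zeta_i|\leq2(|\xi|+|\sn|)$.
\end{lemma}

\begin{proof}
Put $u=c+w$ and regard $w$ as a vector in $\BR^{2d}$. Up to a phase that does not depend on $w$, the function $\overline{\psi_z(u)}e^{2i\im q(u)}$ equals $\exp(-w^TEw+2i\tilde\xi^Tw)$. Here $E=I+iB$ with $B$ real symmetric and $\|B\|=\|A\|$, and $\tilde\xi\in\BR^{2d}$ is an isometric image of $\xi$. The integral of a polynomial $P(w)$ against this function is
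\[
\pi^d(\det E)^{-1/2}\,e^{-\tilde\xi^TE^{-1}\tilde\xi}\;\BE\,P\big(iE^{-1}\tilde\xi+(2E)^{-1/2}\sn'\big),
\]
where $\sn'\in\BR^{2d}$ is standard normal. We have $\|E^{-1}\|\leq1$, $|\det E|\geq1$ and $\re E^{-1}=(I+B^2)^{-1}$. Using this formula in $u$ and its conjugate in $u'$ gives \eqref{eq:rep}. Equation \eqref{eq:marginal} is Plancherel's theorem applied to each term of \eqref{eq:sum}.
\end{proof}

\subsection*{Asymptotic conventions}
Lemmas \ref{lem:trunc} and \ref{lem:move} concern sequences, whose index we suppress. We are given numbers $m\geq1$ and $r$ with $m/r^2\to0$, and we put $M=\lceil r\sqrt m\,\rceil$. Then
\[
M\geq r\to\infty,\qquad m=o(M),\qquad M=o(r^2).
\]
Constants may depend on the sequence but not on the index, and assertions are made for all large indices. The radii $R,R'$ are fixed positive multiples of $r$, and the matrices $A$ are bounded. A quantity is \emph{negligible} if it is $O(e^{-\gamma M})$ for some $\gamma>0$, uniformly in the stated range. It stays negligible after multiplication by $e^{O(m)}r^{O(1)}$. We write $f_M$ and $S_M$ for the Taylor polynomials of degree $M$.

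\begin{lemma}\label{lem:trunc}
Let $\bt=(q,f,S)$ have radius $R$ and size $e^{O(m)}$. Let $R'\leq R$ and $|c|\leq R'/2$.
\begin{enumerate}[label=(\roman*)]
\item The difference $\nu^R_\bt-\nu^{R'}_\bt$ is negligible.
\item Let $f_1,S_1$ be polynomials of degree at most $M$ that differ negligibly from $f,S$ on $\Delta_{R'}$. Then $\nu^\infty_{(q,f_1,S_1)}-\nu^R_\bt$ is negligible. For $R'=R/2$ one can take $f_1=f_M$ and $S_1=S_M$.
\item Fix $\varepsilon>0$. In formula \eqref{eq:rep} for $(q,f_1,S_1)$, the contribution of the event $|\xi|+|\sn|>\varepsilon r$ is negligible, and so is the integral of its modulus over $k$. In \eqref{eq:marginal} the contribution of $|w|>\varepsilon r$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy's estimates, $f_M$ and $S_M$ differ from $f$ and $S$ by at most $e^{O(m)}2^{-M}$ on $\Delta_{R/2}$. Let $P$ be a polynomial of degree at most $M$ that is bounded by $e^{O(m)}$ on a polydisc of radius $R'$. The maximum principle on complex lines gives $|P(c+\zeta)|\leq e^{O(m)}(1+|\zeta|/R')^M$ for $c$ in that polydisc. For $|\zeta|\geq\varepsilon r$ this is $e^{o(|\zeta|^2)}$, because $M=o(r^2)$. So every Gaussian tail beyond distance $\varepsilon r$ in \eqref{eq:density}, \eqref{eq:rep} or \eqref{eq:marginal} contributes $O(e^{-\gamma r^2})$ for some $\gamma>0$. All three statements follow.
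\end{proof}

\subsection{Change of Frame}

We will modify $A$ an unbounded number of times, so we need a way to keep it bounded. It is essential that this can be done by acting on one mode at a time.

For $\vartheta\in\BR^d$ put $\mathsf C=\diag(\cos\vartheta_j)$, $\mathsf S=\diag(\sin\vartheta_j)$ and $D_A(\vartheta)=\det(\mathsf C+\mathsf SA)$. If $D_A(\vartheta)\neq0$, the symplectic rotation $(c,k)\mapsto(\mathsf Cc+\mathsf Sk,-\mathsf Sc+\mathsf Ck)$ maps the graph of $A$ onto the graph of the symmetric matrix
\[
A^\vartheta:=(-\mathsf S+\mathsf CA)(\mathsf C+\mathsf SA)^{-1}.
\]
We have $D_A(\vartheta+\vartheta')=D_{A^\vartheta}(\vartheta')D_A(\vartheta)$, and $(A^\vartheta)^{\vartheta'}=A^{\vartheta+\vartheta'}$ when this product is nonzero. The pivoting argument in the next lemma is known; see \cite{MP12}.

\begin{lemma}\label{lem:pivot}
For every complex symmetric $A$ there is $\vartheta\in\BR^d$ such that $\|A^\vartheta\|<2d$ and, for all $j$, $\sin\vartheta_j\neq0$ and $D_A(\vartheta_1,\dots,\vartheta_j,0,\dots,0)\neq0$.
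\end{lemma}

\begin{proof}
Choose $\vartheta\in(\frac\pi2\mathbb Z)^d$ that maximizes $|D_A|$. The principal minors of $A^\vartheta$ are the numbers $D_{A^\vartheta}(\vartheta')$ with $\vartheta'\in\{0,\frac\pi2\}^d$, so their moduli are at most $1$. The minors of orders one and two show that all entries of $A^\vartheta$ have modulus at most $\sqrt2$. Thus $\|A^\vartheta\|<2d$. The remaining conditions require that certain trigonometric polynomials do not vanish. None of these is identically zero, since $D_A(0)=1$. So a small perturbation of $\vartheta$ has all the properties.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\bt$ be admissible, of radius $R$ and size $e^{O(m)}$, with $A\to A_0$ and $b=o(r)$. Let $\vartheta=\theta e_j$, where $\sin\theta\neq0$ and $D_{A_0}(\vartheta)\neq0$. Then there are a number $\kappa\in(0,\frac14]$, depending only on $A_0$ and $\vartheta$, an orthogonal map $O$ of $\BC^{2d}=\BR^{4d}$, and an admissible triple $\bt'$ of radius $\kappa R$ such that
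\begin{enumerate}[label=(\roman*)]
\item $A'=A^\vartheta$, $b'=o(r)$ and $\|\bt'\|=O(\|\bt\|+1)$;
\item $\nu^{\kappa R}_{\bt'}(z)-\nu^R_\bt(Oz)$ is negligible for $|z|\leq\kappa R/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $j=1$. For $u,w\in\BC^d$ that agree in the last $d-1$ coordinates, put
\[
\Sigma(u_1,w_1)=\frac{(u_1^2+w_1^2)\cos\theta-2u_1w_1}{2\sin\theta},\qquad a=A_{11}+\cot\theta .
\]
The numbers $a$ tend to some $a_0\neq0$. Completing the square in $w_1$ gives
\begin{equation}\label{eq:square}
q(w)+\Sigma(u_1,w_1)=q'(u)+\tfrac a2\big(w_1-w_1^*(u)\big)^2,
\end{equation}
where $w^*(u)=(w_1^*(u),u_2,\dots,u_d)$ is affine and $w^*(0)=O(|b|)$. At the critical point $w=w^*(u)$, the rotation by $\vartheta$ sends $(w,\nabla q(w))$ to $(u,\nabla q'(u))$. Hence $A'=A^\vartheta$ and $|b'|\leq(1+\|A'\|)|b|=o(r)$.

\smallskip
\noindent\underline{\textsc{Step 1:}} \emph{The transformation of polynomials.} Consider the operator
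\[
\mathcal Fh(u)=\frac1{\pi|\sin\theta|}\int_\BC e^{2i\im\Sigma(u_1,w_1)}h(w)\,dw_1 .
\]
In the coordinates $u_1=e^{i\pi/4}(x_1+ix_2)$ it is, up to a phase, the fractional Fourier transform of angle $\theta$ in $x_1$ and of angle $-\theta$ in $x_2$, for the oscillator with ground state $e^{-x^2}$. These transforms rotate coherent states. So there is an orthogonal map $O$ with $|\ip{\psi_z}{\mathcal Fh}|=|\ip{\psi_{Oz}}{h}|$ for all tempered distributions $h$.

Expand the Fresnel integral $\int_\BC e^{i\im(aw^2+2\alpha w)}dw=\pi|a|^{-1}e^{-i\im(\alpha^2/a)}$ in powers of $\alpha$ and $\bar\alpha$. With \eqref{eq:square} this shows that, for polynomials $f,g$,
\[
\mathcal F\big(e^{2i\im q}f\,\overline g\big)=|a\sin\theta|^{-1}\,e^{2i\im q'}f^\flat\,\overline{g^\sharp},
\]
where, with $\sn$ a standard normal real variable,
\[
f^\flat(u)=\BE f\big(w^*(u)+ia^{-1/2}\sn e_1\big),\qquad g^\sharp(u)=\BE g\big(w^*(u)+a^{-1/2}\sn e_1\big).
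\]
Put $f'=(f_M)^\flat$. Let $S_1$ be $|a\sin\theta|^{-2}$ times the kernel obtained by applying $\sharp$ to both arguments of $S_M$. Both are polynomials of degree at most $M$, and \eqref{eq:sum} gives
\begin{equation}\label{eq:cov}
\nu^\infty_{(q',f',S_1)}(z)=\nu^\infty_{(q,f_M,S_M)}(Oz).
\end{equation}

\noindent\underline{\textsc{Step 2:}} \emph{An admissible kernel close to $S_1$.} Put $\varepsilon=|a_0|^{1/2}/10$ and $s^*(u)=a^{1/2}w_1^*(u)$. Choose $\kappa\leq\frac14$, depending only on $A_0$ and $\vartheta$, such that $|s^*(u)|\leq\varepsilon R/4$ on $\Delta_{\kappa R}$. Write $w(s,u)=(a^{-1/2}s,u_2,\dots,u_d)$. For $u,u'\in\Delta_{\kappa R}$ define
\[
S'(u,u')=\frac{|a\sin\theta|^{-2}}{2\pi}\iint_{[-\varepsilon R,\varepsilon R]^2}
e^{-(s-s^*(u))^2/2}\,S\big(w(s,u),w(s',u')\big)\,\overline{e^{-(s'-s^*(u'))^2/2}}\,ds\,ds'.
\]
By \eqref{eq:square},
\[
e^{-q'(u)}e^{-(s-s^*(u))^2/2}=e^{-\Sigma(u_1,a^{-1/2}s)}\,e^{-q(w(s,u))}.
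\]
So $e^{-q'}S'e^{-\overline{q'}}$ is obtained from $e^{-q}Se^{-\bar q}$ by an integral operator that acts on the first coordinate only. Such an operator turns product measures into product measures. Hence $\bt':=(q',f',S')$ is admissible.

Now translate the contour of $s$ by $s^*(u)$ and the contour of $s'$ by $s^*(u')$. All arguments of $S$ stay in $\Delta_{R/2}$. On the connecting segments the Gaussian factor is at most $e^{-\varepsilon^2R^2/4}$, so these segments contribute negligibly. What remains is the Gaussian average that defines $S_1$, with $S$ in place of $S_M$ and with the normal variables cut off at $\varepsilon R$. By the estimates in the proof of Lemma \ref{lem:trunc}, $S'-S_1$ is negligible on $\Delta_{\kappa R}$. The same cutoff shows that $|S'|\leq|a\sin\theta|^{-2}\sup|S|+o(1)$ and $|f'|\leq\sup|f|+o(1)$ there. This proves (i). Statement (ii) follows from \eqref{eq:cov} and Lemma \ref{lem:trunc}(ii), applied to $\bt$ and to $\bt'$.
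\end{proof}

\subsection{Descent Through the Scales}

Write $\|\mu\|_s=\int|\mu(z)|e^{-s|z|^2}dz$. Let $T$ be large and $0<\sigma\leq1$. We call $\mu\in\CD$ \emph{$(T,\sigma)$-regular} if
\begin{equation}\label{eq:regular}
\|\mu\|_\sigma=\sigma^{-d},\qquad\|\mu\|_{2\sigma/T}\leq8T^{2d}\sigma^{-d}.
\end{equation}
Put $r_0=\sqrt{T/\sigma}$. For such $\mu$, and all $T$ larger than a constant depending on $d$,
\begin{equation}\label{eq:tail}
\int_{|z|>r_0}|\mu|\,e^{-\sigma|z|^2}dz\leq8T^{2d}e^{2-T}\sigma^{-d}\leq\tfrac1{10}\sigma^{-d}.
\end{equation}

\begin{defn}
Put $m(r)=\sigma r^2/\sqrt T$. A \emph{chart of radius $r$} for $\mu$ consists of an orthogonal map $O$ of $\BR^{4d}$ and an admissible triple $\bt$ of radius $r$ such that
\[
\|A\|\leq2d,\qquad\|\bt\|\leq e^{m(r)},\qquad|\mu(Oz)-\nu^r_\bt(z)|\leq e^{-r}\quad\text{for }|z|\leq r/4 .
\]
\end{defn}

Every $\mu=\nu^\infty_{(0,F,Z)}\in\CD$ has charts of all sufficiently large radii. Indeed, the restriction of $(0,F,Z)$ to $\Delta_r$ has size $e^{O(r)}$, and the error is at most $e^{-r^2/4+O(r)}$. The required radius depends on $\mu$. The next proposition removes this dependence.

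\begin{proposition}\label{prop:descent}
There is $T_0$, depending only on $d$, with the following property. Let $T\geq T_0$ and $0<\sigma\leq1$, and let $\mu$ be $(T,\sigma)$-regular. If $\mu$ has a chart of radius $r$ with $m(r)\geq T$, then it has a chart of some radius $r'\in[T^{-1/10}r,\,r/2]$.
\end{proposition}

\begin{proof}
Suppose that there is a sequence of counterexamples with $T\to\infty$, and put $m=m(r)$. Then $m\geq T\to\infty$ and $m/r^2\leq T^{-1/2}\to0$, so the asymptotic conventions apply. Negligible quantities are now $o(e^{-r})$. Also $r_0^2/r^2=\sqrt T/m\to0$. We pass to subsequences freely, and we may assume $A\to A_0$.

Let $\nu=\nu^\infty_{(q,f_M,S_M)}$. By Lemma \ref{lem:trunc}, $|\mu(Oz)-\nu(z)|\leq2e^{-r}$ for $|z|\leq r/4$. We have $\sigma r^2=\sqrt T\,m$ and $\log(Tm)=o(m)$. So \eqref{eq:regular} and \eqref{eq:tail} give
\begin{align}
\int_{|z|\leq r/4}|\nu|\,dz&\leq8T^{2d}\sigma^{-d}e^{2m/\sqrt T}+o(1)\leq r^{2d}e^{o(m)},\label{eq:upper}\\
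\int_{|z|\leq r_0}|\nu|\,dz&\geq\tfrac12\sigma^{-d}=r^{2d}e^{-o(m)}.\label{eq:lower}
\end{align}

\noindent\underline{\textsc{Step 1:}} \emph{We have $b=o(r)$.} Otherwise $|b|\geq2\varepsilon r$ along a subsequence, for some $\varepsilon>0$. Then $|\xi|>\varepsilon r$ on the ball $|z|\leq r_0$. By Lemma \ref{lem:trunc}(iii), $\nu$ is negligible there. This contradicts \eqref{eq:lower}, since $\sigma^{-d}\geq1$.

\smallskip
\noindent\underline{\textsc{Step 2:}} \emph{Two subharmonic limits.} On $\Delta_1$ define
\[
\phi(u)=\frac1m\log|f(ru)|^2,\qquad\chi(u)=\frac1m\log S(ru,ru).
\]
Both functions are at most $1$. The first is plurisubharmonic, and the second is subharmonic by Lemma \ref{lem:kernel}(i). Fix a small $\varepsilon>0$. For $|c|\leq r_0$, formula \eqref{eq:rep} and Lemma \ref{lem:trunc}(iii) give, up to a negligible term,
\[
\int|\nu(c,k)|\,dk\leq C\sup_{\Delta_{\varepsilon r}}|f|^2\sup_{\Delta_{\varepsilon r}\times\Delta_{\varepsilon r}}|S| .
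\]
Integrate over $|c|\leq r_0$, and use \eqref{eq:lower} and Lemma \ref{lem:kernel}(ii). We get
\begin{equation}\label{eq:sups}
\sup_{\Delta_\varepsilon}\phi+\sup_{\Delta_{16d\varepsilon}}\chi\geq-o(1).
\end{equation}

We use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor90}. On a connected open set, a sequence of subharmonic functions that is bounded above either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function. If $\phi\to\phi_\infty$ in this sense, then
\begin{equation}\label{eq:hartogs}
\limsup\,\sup_{K}(\phi-g)\leq\sup_{K}(\phi_\infty-g)
\end{equation}
for every compact $K$ and continuous $g$.

By \eqref{eq:sups}, neither $\phi$ nor $\chi$ tends to $-\infty$. So we may assume $\phi\to\phi_\infty$ and $\chi\to\chi_\infty$, with $\phi_\infty$ plurisubharmonic. Apply \eqref{eq:hartogs} to \eqref{eq:sups} and let $\varepsilon\to0$. Upper semicontinuity gives
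\begin{equation}\label{eq:atzero}
\phi_\infty(0)+\chi_\infty(0)\geq0 .
\end{equation}

\noindent\underline{\textsc{Step 3:}} \emph{The limits are pluriharmonic near $0$.} Put $\kappa_0=1/(20d)$. If $|c|\leq\kappa_0r$ and $|\xi|\leq\kappa_0r$, then $|z|\leq r/4$ by Step 1. By \eqref{eq:upper} and Lemma \ref{lem:trunc}(iii),
\[
\int_{|c|\leq\kappa_0r}\int\nu(c,k)\,dk\,dc\leq r^{2d}e^{o(m)}.
\]
Insert \eqref{eq:marginal}. The range $|w|>r/4$ is negligible. On the remaining range we may replace $f_M,S_M$ by $f,S$, and then the integrand is nonnegative. Therefore
\[
\int_{|u|\leq\kappa_0/2}e^{m(\phi+\chi)}\,du=r^{-2d}\int_{|u|\leq\kappa_0r/2}|f(u)|^2S(u,u)\,du\leq e^{o(m)}.
\]
By Jensen's inequality, the mean of $\phi_\infty+\chi_\infty$ over any ball inside $\{|u|<\kappa_0/2\}$ is at most $0$. So the subharmonic function $\phi_\infty+\chi_\infty$ is at most $0$ on $\{|u|<\kappa_0/2\}$. By \eqref{eq:atzero} and the maximum principle, it vanishes there.

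Thus $\phi_\infty=-\chi_\infty$ is harmonic near $0$. Its complex Hessian is positive semidefinite and has trace zero, so $\phi_\infty$ is pluriharmonic. Hence there is a holomorphic polynomial $h$ of degree at most two such that, near $0$,
\begin{equation}\label{eq:taylor}
\phi_\infty=2\re h+O(|u|^3),\qquad\chi_\infty=-2\re h+O(|u|^3).
\end{equation}

\noindent\underline{\textsc{Step 4:}} \emph{Reduction of the size.} Put $h_r(u)=m\,h(u/r)$ and
\[
\bt_1:=\Big(q+h_r,\;e^{-h_r}f,\;e^{h_r(v)}S(v,v')e^{\overline{h_r(v')}}\Big).
\]
This triple is admissible, and it has the same integrand in \eqref{eq:density} as $\bt$. Its matrix is $A+O(m/r^2)\to A_0$, and its linear coefficient is $b+O(m/r)=o(r)$.

Now use \eqref{eq:hartogs}, \eqref{eq:taylor} and Lemma \ref{lem:kernel}(ii). They give a constant $C_1$ such that, for every sufficiently small fixed $\lambda>0$, the restriction of $\bt_1$ to $\Delta_{\lambda r}$ eventually has size at most $e^{C_1\lambda^3m}$. The constant $C_1$ does not depend on $\lambda$. By Lemma \ref{lem:trunc}(i), this restriction changes the density negligibly on $|z|\leq\lambda r/2$.

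\smallskip
\noindent\underline{\textsc{Step 5:}} \emph{Reduction of the matrix.} Choose $\vartheta$ for $A_0$ by Lemma \ref{lem:pivot}. Apply Lemma \ref{lem:move} to the restricted triple $d$ times, with the angles $\vartheta_1,\dots,\vartheta_d$ in turn. We obtain an admissible triple $\bt'$ of radius $r'=\kappa\lambda r$, where $\kappa\leq\frac14$ depends only on $A_0$ and $\vartheta$. Its matrix tends to $A_0^\vartheta$, so eventually its norm is less than $2d$.

Since $\kappa$ does not depend on $\lambda$, we can fix $\lambda$ with $C_1\lambda\leq\kappa^2/2$. Then eventually
\[
\|\bt'\|\leq Ce^{C_1\lambda^3m}\leq e^{\kappa^2\lambda^2m}=e^{m(r')}.
\]
For a suitable orthogonal map $O'$ and $|z|\leq r'/4$ we also have $|\mu(O'z)-\nu^{r'}_{\bt'}(z)|\leq2e^{-r}\leq e^{-r'}$. So $\mu$ has a chart of radius $r'$. The ratio $r'/r\leq\frac12$ is constant along the subsequence, and so it is eventually at least $T^{-1/10}$. This is a contradiction.
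\end{proof}

\begin{proposition}\label{prop:local}
There are $T>2$ and $\sigma>0$, depending only on $d$, such that every $\mu\in\CD$ with $\|\mu\|_{2\sigma/T}\leq8T^{2d}\|\mu\|_\sigma$ satisfies
\[
\int\mu(z)e^{-\sigma|z|^2}dz\geq\tfrac12\|\mu\|_\sigma .
\]
\end{proposition}

\begin{proof}
Fix $T\geq T_0$ so large that \eqref{eq:tail} holds and $T^{-3/20}\leq\frac14$. Suppose that the statement fails along a sequence $\sigma\to0$. After multiplication by a positive constant, each counterexample $\mu$ is $(T,\sigma)$-regular. Start from a chart of large radius and apply Proposition \ref{prop:descent} repeatedly. We reach a chart of radius $r$ with
\[
T^{4/5}\leq m=m(r)<T .
\]
Then $r_0\leq r/4$ and $\sigma r^2\leq T^{3/2}$. Also $r\to\infty$ while $m$ stays bounded, so the asymptotic conventions apply.

The size of the chart is at most $e^T$. So the first derivatives of $f_M$ and $S_M$ are $O(1/r)$ on $\Delta_{3r/8}$. For $|c|\leq r/4$ and $|\xi|+|\sn|\leq r/16$, the product inside the expectation in \eqref{eq:rep} is therefore
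\[
|f(c)|^2S(c,c)+O\big((1+|\xi|+|\sn|)/r\big).
\]
The first term is nonnegative. By Lemma \ref{lem:trunc}, for $|z|\leq r/4$ and some $\gamma>0$,
\[
\mu(Oz)\geq-C\,\omega_A(\xi)\,\frac{1+|\xi|}{r}-Ce^{-\gamma r}.
\]
So the negative part $\mu_-$ has integral $O(r^{2d-1})=o(\sigma^{-d})$ over $|z|\leq r_0$. Together with \eqref{eq:tail}, this gives $\|\mu_-\|_\sigma\leq(\frac1{10}+o(1))\|\mu\|_\sigma$. Hence $\int\mu e^{-\sigma|z|^2}dz\geq(\frac45-o(1))\|\mu\|_\sigma$, which is a contradiction.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
For every $d\in\mathbb N$ there is a number $\tau_*(d)\in(0,1)$ with the following property. Let $\Psi_1,\dots,\Psi_d$ be one-mode Gaussian channels with $\det X_j>0$ and noise parameters $\tau_j\geq\tau_*(d)$. Then $(\Psi_1\otimes\dots\otimes\Psi_d)(\varrho)$ is separable for every state $\varrho$ on $\Gamma(\BC^d)$.
\end{theorem}

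\begin{proof}
Take $T$ and $\sigma$ from Proposition \ref{prop:local}, and put
\[
\delta=\frac\sigma T,\qquad t=\frac\delta{2+\delta},\qquad\tau_*(d)=\frac{1-t^2}{1+t^2}.
\]

\noindent\underline{\textsc{Step 1:}} \emph{Every $\mu\in\CD$ satisfies $\int\mu e^{-\delta|z|^2}dz\geq0$.} Put $w(z)=\mu(z)e^{-\delta|z|^2}$. For $z_0\in\BC^{2d}$, the function $\mu_{z_0}(z):=w(z_0+z)e^{\delta|z|^2}$ lies in $\CD$ by Lemma \ref{lem:class}. Define
\[
I_0(z_0)=\int\mu_{z_0}e^{-\sigma|z|^2}dz,\qquad I_1(z_0)=\|\mu_{z_0}\|_\sigma,\qquad I_2(z_0)=\|\mu_{z_0}\|_{2\delta}.
\]
By Fubini's theorem,
\[
\int I_0=\Big(\frac\pi{\sigma-\delta}\Big)^{2d}\int w,\qquad
\int I_2=\Big(\frac\pi\delta\Big)^{2d}\int|w|\leq T^{2d}\int I_1 .
\]
Let $E$ be the set where $I_2>8T^{2d}I_1$. Then $\int_EI_1\leq\frac18\int I_1$. On $E$ we have $I_0\geq-I_1$. Outside $E$, Proposition \ref{prop:local} gives $I_0\geq\frac12I_1$. Hence $\int I_0\geq(\frac7{16}-\frac18)\int I_1\geq0$, and so $\int w\geq0$.

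\smallskip
\noindent\underline{\textsc{Step 2:}} \emph{Separability.} Local unitaries and local classical noise preserve separability. So we may assume that each $\Psi_j$ is phase-insensitive and that $\tau_j=\tau_*(d)$. Put $\Psi=\Psi_1\otimes\dots\otimes\Psi_d$. By convexity and continuity it is enough to treat $\varrho=\kb FF$ with $F$ a polynomial.

Suppose that $\Psi(\varrho)$ is not separable. Its compressions to at most $n$ photons in each mode converge to it in trace norm, so one of them is not separable. By the Hahn--Banach theorem in finite dimensions, there is an operator $Z_0=\sum_i\lambda_i\kb{G_i}{G_i}$, with polynomials $G_i$ and real $\lambda_i$, that is nonnegative on all product vectors and satisfies $\tr(Z_0\Psi(\varrho))<0$.

Let $\mathsf s_1,\mathsf s_2$ be the diagonal matrices formed by the constants $s_1,s_2$ of Lemma \ref{lem:formulas} for the $d$ channels. Put
\[
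\widetilde F(u)=F(\mathsf s_1u),\qquad Z(v,v')=\sum_i\lambda_iG_i(\mathsf s_2v)\overline{G_i(\mathsf s_2v')}.
\]
For a product measure $\pi$, the functional $G\mapsto\int G(\mathsf s_2v)\,d\pi(v)$ is the inner product with a product vector. So $Z$ is block positive, and $\mu=\nu^\infty_{(0,\widetilde F,Z)}$ lies in $\CD$. By \eqref{eq:mehler} and \eqref{eq:pairing}, $\tr(Z_0\Psi(\varrho))$ is a positive multiple of $\int\mu e^{-\delta|z|^2}dz$. This contradicts Step 1.
\end{proof}

\begin{rmk}\label{rmk:d}
For $d\geq2$, any valid constant satisfies $\tau_*(d)\geq1/\sqrt2$ by \cite{FZ14}. Moreover $\tau_*(d)\to1$ as $d\to\infty$. Indeed, let $\Psi$ have $\tau<1$, and let $\omega$ be its output on one half of a two-mode squeezed vacuum. The state $\omega$ is entangled, and hence distillable \cite{GDCZ01}. So for some $n$, local operations bring $\omega^{\otimes n}$ close to a Bell pair. Entanglement swapping between two such pairs shows that $\Psi^{\otimes2n}$ has an entangled output.
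\end{rmk}

\section{Positive Gaussian Maps}\label{sec:pos}

In finite dimensions, the product of a completely positive and a completely copositive map can be positive and indecomposable \cite{MH18}. Theorem \ref{thm:main} provides Gaussian maps of this kind. The following lemma is close to the domination theorems of Shchukin and van Loock \cite{SvL26}.

\begin{lemma}\label{lem:dom}
Let $\Psi$ be a positive Gaussian map. If $\Psi-\Lambda$ is positive for some nonzero completely positive map $\Lambda$, then $\Psi$ is completely positive.
\end{lemma}

\begin{proof}
Put $w=(\alpha,\bar\beta)\in\BC^{2d}$. By \eqref{eq:XY},
\[
\ip{e(\beta)}{\Psi(\kb{e(\alpha)}{e(\alpha)})e(\beta)}=C\exp\big(H(w,w)+2\re B(w)\big),
\]
where $H$ is a Hermitian form and $B$ is a holomorphic quadratic form. Let $V\neq0$ be a Kraus operator of $\Lambda$. Then $g(w)=e^{-B(w)}\ip{e(\beta)}{Ve(\alpha)}$ is a nonzero entire function with $|g(w)|^2\leq Ce^{H(w,w)}$.

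If $H(w_0,w_0)<0$ for some $w_0$, then $g$ tends to $0$ at infinity on every complex line parallel to $w_0$. Liouville's theorem would give $g=0$. So $H\geq0$. By polarization,
\[
\ip{e(\beta)}{\Psi(\kb{e(\alpha)}{e(\alpha')})e(\beta')}=Ce^{B(w)}e^{H(w',w)}\overline{e^{B(w')}},
\]
and this is a positive semidefinite kernel. Since the exponential vectors are total, $\Psi$ is completely positive.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $\mathcal P_d$ be the set of pairs $(X,Y)$ for which \eqref{eq:XY} defines a positive Gaussian map on $d$ modes that is neither completely positive nor completely copositive.
\begin{enumerate}[label=(\roman*)]
\item The set $\mathcal P_1$ is empty.
\item For $d\geq2$, the set $\mathcal P_d$ has nonempty interior. It contains the pairs
\[
X=\diag(1,\dots,1,-1),\qquad Y=2\tau I_{2d},\qquad\tau_*(d)\leq\tau<1 .
\]
\item Every map in $\mathcal P_d$ is indecomposable.
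\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is essentially contained in \cite{DMGH15,ISS17}. After a transposition we may assume $\eta=\det X\geq0$. If $\eta\leq1$, then positivity on Gaussian states already implies complete positivity \cite[Theorem IV.1]{DMGH15}. If $\eta>1$, we use duality as in \cite{ISS17}. On Gaussian states, $\eta\Psi^*$ has the form \eqref{eq:XY} with parameters $X^{-1}$ and $X^{-T}YX^{-1}$, and it is positive. The first case gives $Y\geq0$ and $\sqrt{\det Y}/\eta\geq1-1/\eta$. So $\Psi$ is completely positive.

(ii) Let $\epsilon_1=\dots=\epsilon_{d-1}=1$ and $\epsilon_d=-1$. Consider
\begin{equation}\label{eq:family}
X_0=\bigoplus_{j=1}^d\sqrt{\eta_j}\,\diag(1,\epsilon_j),\qquad Y_0=\bigoplus_{j=1}^dy_jI_2,
\end{equation}
where each $(\eta_j,y_j)$ has noise parameter $\tau_j\in[\tau_*(d),1)$. This map is a product channel followed by the transpose of the last mode. By Theorem \ref{thm:main} the channel has separable outputs, so the map is positive. Since $y_j<1+\eta_j$, the first condition in \eqref{eq:CP} fails on the last mode and the second fails on the first mode. Taking all $\eta_j=1$ gives the stated examples.

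Now take distinct $\eta_j$ and $\tau_j>\tau_*(d)$, and let $(X,Y)$ be close to $(X_0,Y_0)$. Both conditions in \eqref{eq:CP} still fail. The matrix $J^{-1}X^TJX$ is self-adjoint for the form $J$, and it is close to $\bigoplus_j\epsilon_j\eta_jI_2$. Its spectral subspaces for small discs around the numbers $\epsilon_j\eta_j$ are therefore planes close to the coordinate planes. These planes are mutually orthogonal for both $J$ and $X^TJX$, and on each plane the two forms are proportional.

So there is a symplectic $L$ close to $I$ with $(XL)^TJ(XL)=X_1^TJX_1$, where $X_1$ has the form \eqref{eq:family} and is close to $X_0$. Then $XL=L'X_1$ with $L'$ symplectic. Also $L^TYL\geq Y_1$ for some $Y_1$ of the form \eqref{eq:family} close to $Y_0$. Hence the map $(X,Y)$ is the positive map $(X_1,Y_1)$ composed with Gaussian unitaries and classical noise. It is therefore positive.

(iii) Suppose that $\Psi$ is the sum of a completely positive and a completely copositive map. If the first term is nonzero, then $\Psi$ is completely positive by Lemma \ref{lem:dom}. Otherwise $\Psi$ is completely copositive.
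\end{proof}

\section{Heralded Transmission at Low Noise}\label{sec:low}

We now show that the noise can be filtered out to any accuracy when $0<\tau<1/\sqrt2$. The reason is an uncertainty principle of Hardy type. It allows the receiver to respond independently to two inputs that are squeezed in orthogonal directions. Norms in this section are Fock space norms.

\begin{lemma}\label{lem:double}
Let $0<\tau<1/\sqrt2$ and $\varepsilon>0$. For all polynomials $f_1,\dots,f_n,g_1,\dots,g_n$ there are polynomials $f_i^\pm,g_j^\pm$ such that
\[
\|f_i^s\star g_j^{s'}-\delta_{ss'}\,f_i\star g_j\|<\varepsilon\qquad\text{for all }i,j\text{ and }s,s'\in\{+,-\}.
\]
\end{lemma}

\begin{proof}
Since $\tau^2<\frac12$, we can choose $\kappa\in(0,1)$ with $\kappa/(1+\kappa)>\tau^2$. Choose $\lambda>1$ with $\lambda^2\kappa<1$. Let $\mathcal E_\pm$ be the space of polynomials multiplied by $e^{\pm\kappa x^2/2}$.

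For a fixed polynomial $g$, the map $f\mapsto f\star g$ is continuous for the norm $\|f(\lambda\,\cdot)\|$. The polynomials are dense for this norm. So are $\mathcal E_+$ and $\mathcal E_-$, because after the dilation each is the span of a basis of squeezed number states. Choose $h_i^\pm\in\mathcal E_\pm$ with $\|h_i^\pm\star g_j-f_i\star g_j\|<\varepsilon/3$ for all $i,j$. For a polynomial $g$ put
\[
L_\pm g=(h_i^\pm\star g)_{i=1}^n\in\Gamma(\BC^2)^n .
\]
We claim that the closure of the set of pairs $(L_+g,L_-g)$ contains all pairs $(L_+g,0)$ and $(0,L_-g)$.

Let $(\xi^+,\xi^-)$ be orthogonal to every $(L_+g,L_-g)$. Consider the entire functions
\[
\chi_\pm(w)=\sum_i\ip{\xi_i^\pm}{h_i^\pm(x_1+w/\tau)\,e^{wx_2}}=\sum_{l\geq0}\frac{w^l}{l!}\ip{\xi^\pm}{L_\pm x^l}.
\]
By orthogonality, $\chi_+=-\chi_-$. Write $w=w_1+iw_2$. A Gaussian integration gives
\[
|\chi_+(w)|^2\leq C(1+|w|)^C\exp\Big(|w|^2+\frac{\kappa\,w_1^2}{\tau^2(1-\kappa)}-\frac{\kappa\,w_2^2}{\tau^2(1+\kappa)}\Big).
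\]
The same bound holds for $\chi_-$ with $w_1$ and $w_2$ exchanged. By the choice of $\kappa$, the function $\chi_+$ therefore has Gaussian decay on both the real and the imaginary axis.

Write $\chi_+(w)\chi_+(-w)=\Omega(w^2)$. Then $\Omega$ is entire of exponential type and decays exponentially in both directions of the real line. Its Fourier transform is analytic in a strip, and it has compact support by the Paley--Wiener theorem. Hence $\Omega=0$, and so $\chi_+=\chi_-=0$. Thus $\xi^\pm$ is orthogonal to the range of $L_\pm$, which proves the claim.

By the claim there are polynomials $g_j^\pm$ with $\|h_i^s\star g_j^{s'}-\delta_{ss'}h_i^s\star g_j\|<\varepsilon/3$. With these fixed, replace each $h_i^\pm$ by a sufficiently close polynomial $f_i^\pm$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\Psi$ be a one-mode Gaussian channel with $\det X>0$ and $0<\tau<1/\sqrt2$. For every $n\in\mathbb N$ and $\varepsilon>0$ there are linear maps $V_1,V_2:\BC^n\to\Gamma(\BC)$ such that
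\begin{equation}\label{eq:filter}
\big\|V_2^\dagger\,\Psi(V_1BV_1^\dagger)\,V_2-B\big\|\leq\varepsilon\|B\|,\qquad\forall~B\in M_n(\BC).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\Psi$ is phase-insensitive. Start from $f_1=g_1=1$ and apply Lemma \ref{lem:double} repeatedly. We obtain polynomials $f_i,g_j$, for $1\leq i,j\leq n$, such that $f_i\star g_j$ is as close as we like to $\delta_{ij}$ times the vacuum. Let $F_i,G_j$ be the corresponding polynomials of Lemma \ref{lem:formulas}. By \eqref{eq:star}, $\ip{G_j}{\Psi(\kb{F_i}{F_{i'}})G_{j'}}$ is as close as we like to $C_2\delta_{ij}\delta_{i'j'}$. Put $V_1e_i=F_i$ and $V_2e_j=C_2^{-1/2}G_j$.
\end{proof}

After rescaling, $V_1$ and $V_2^\dagger$ are contractions, so they describe probabilistic operations with a heralded success. The proof gives no lower bound on the probability of success.

\begin{cor}\label{cor:low}
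Let $\Psi$ be a one-mode Gaussian channel with $\det X>0$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\tau<1/\sqrt2$ and $\Lambda$ is a channel on a separable Hilbert space, then all outputs of $\Psi\otimes\Lambda$ are separable between the two factors if and only if $\Lambda$ is entanglement breaking.
\item If $\tau\geq\tau_*(2)$, then \eqref{eq:filter} is impossible for $n=2$ and all sufficiently small $\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
Local filters and limits preserve separability. In (i), if $\Psi\otimes\Lambda$ has separable outputs, then so does $\mathrm{id}_{M_n}\otimes\Lambda$ for every $n$, by \eqref{eq:filter}. So $\Lambda$ is entanglement breaking. The converse is clear. In (ii), $\Psi\otimes\Psi$ has separable outputs by Theorem \ref{thm:main}. If \eqref{eq:filter} held for arbitrarily small $\varepsilon$, then every two-qubit state would be separable.
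\end{proof}

\section{Conclusion}

We can now answer three questions.
\begin{enumerate}[label=(\roman*)]
\item \emph{Can local Gaussian noise destroy all entanglement among finitely many modes without being entanglement breaking?} Yes, by Theorem \ref{thm:main}.
\item \emph{Is the transpose map of \cite{DJS25} the only way in which a positive Gaussian map can fail to be a channel?} Yes on one mode, and no on two or more, by Theorem \ref{thm:positive}.
\item \emph{Can one use of a noisy one-mode Gaussian channel transmit a qubit with arbitrarily small error, if both ends may postselect?} Yes for $0<\tau<1/\sqrt2$, and no for $\tau\geq\tau_*(2)$, by Theorem \ref{thm:low} and Corollary \ref{cor:low}. So this ability is lost strictly before the channel becomes entanglement breaking.
\end{enumerate}
We have not determined the exact thresholds in (i) and (iii). For two equal channels in (i), and for one channel in (iii), they lie in $[1/\sqrt2,1)$. A complete description of the positive Gaussian maps in terms of $(X,Y)$ also remains open.

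\end{document}
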